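# On the largest Fisher ratio of regularized linear discriminant analysis for a random mean direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Jiang (2018) computed the price that regularized linear discriminant analysis (RLDA) pays for dimension when the populations are normal and $p/n\to y$. We find the smallest price over all populations with the same covariance matrix, measuring performance by the Fisher ratio of the fitted direction. We assume that the covariance eigenvalues stay away from zero and infinity and have a limiting distribution $H$, that the whitened mean difference has a uniformly random direction, and that the ridge parameter is any positive constant. The best attainable fraction of the optimal Fisher ratio is an explicit functional of $(H,y)$. It is approached by mixtures of two normal laws, and it exceeds the best normal covariance factor whenever $H$ is not a point mass. For log-uniform $H$ with growing condition number, the gap vanishes if and only if $y\le 2-\sqrt3$, and the ratio of the two values tends to four when $y\ge2$. The main tool is a distribution-free lower bound on the variance of the resolvent of a Poissonized sample covariance matrix in terms of its mean.

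## 1 Introduction

When the dimension $p$ is comparable to the sample size $n=n_1+n_2$, the sample covariance matrix $S_n$ is a poor substitute for the population matrix $\Sigma$ in Fisher's rule. RLDA (Friedman, 1989) replaces it by $S_n+\lambda I$. For normal populations the limiting error of this classifier was obtained by Dobriban and Wager (2018) under random effects, and by Wang and Jiang (2018) for general means.

Let $\Delta$ be the Mahalanobis distance, $p/n_k\to y_k$ and $p/n\to y$. Suppose that $\Sigma^{-1/2}(\mu_1-\mu_2)$ is spread evenly over the eigenvectors of $\Sigma$. By Propositions 3.1 and 3.2 of Wang and Jiang (2018), the error of bias-corrected RLDA then tends to $\Phi(-\Delta\sqrt\rho/2)$, where

$$
\rho=\frac{\Delta^2}{\Delta^2+y_1+y_2}\cdot\frac{R_1^2(\lambda)}{R_2(\lambda)} .\tag{1.1}
$$

Here $\rho$ is the fraction of the optimal Fisher ratio that the fitted direction retains. The first factor comes from the sample means. The second, recalled in (2.2), comes from $S_n$, and we call it the covariance factor. Wang and Jiang choose $\lambda$ by maximizing an estimate of it.

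One may try to improve (1.1) by changing the shrinkage function, as in Lolas (2020). We keep the classifier and ask how much a change of population can achieve. Resolvent limits are available under concentration assumptions (Chouard, 2022), for elliptical models (El Karoui and Kösters, 2011), and for normal mixtures (Benaych-Georges and Couillet, 2016). Without regularization there is evidence that normality is the most favourable case. El Karoui (2010, 2013) found this within elliptical models for Markowitz portfolios. Mourtada (2022) proved that normal data nearly minimize the expected trace of the whitened inverse sample covariance matrix among all distributions.

These results do not bound the covariance factor of RLDA for a general population. That factor is a squared first moment of the resolvent divided by a second moment, so the second has to be controlled relative to the first. Under conditions (C1)–(C4) below, which require a bounded spectrum and a uniformly random whitened mean direction, we obtain the following for fixed $\lambda>0$.

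* For every population, the second moment of the resolvent is asymptotically at least the value that normal theory assigns to the same mean resolvent. No independence of coordinates, concentration or higher moment is assumed.
* We compute the supremum $e^*(H,y)$ of the limiting efficiency over all populations and all $\lambda$. It is strictly larger than $\sup_\lambda R_1^2/R_2$ unless the limiting spectral distribution $H$ is a point mass.
* For log-uniform spectra with growing condition number, both suprema have elementary limits. These coincide exactly when $y\le2-\sqrt3$, and they differ by a factor of four when $y\ge2$. Elliptical populations obtain none of this limiting gain.

Section 2 gives the general inequality and Section 3 the exact optimum. Examples are worked out in Section 4, and the proofs are collected in the Appendix.

## 2 RLDA for General Populations

We observe $X_{k,j}=\mu_k+\xi_{k,j}$ for $j=1,\dots,n_k$ and $k=1,2$. Let $\bar X_k$ be the class means and $S_n$ the pooled sample covariance matrix with divisor $n-2$. Write $\langle M\rangle=p^{-1}\operatorname{tr}M$. We use the following conditions.

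* **(C1)** $p/n_k\to y_k\in(0,\infty)$, so that $p/n\to y=y_1y_2/(y_1+y_2)$.
* **(C2)** The eigenvalues of $\Sigma$ lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$, and their empirical distribution $F^\Sigma$ converges weakly to $H$.
* **(C3)** The $\xi_{k,j}$ are independent with $\xi_{k,j}\sim P_k$. The laws $P_1,P_2$ have mean zero and covariance $\Sigma$. They are otherwise arbitrary and may change with $n$.
* **(C4)** $\Sigma^{-1/2}(\mu_1-\mu_2)=\Delta u$, where $\Delta>0$ is fixed and $u$ is uniform on the unit sphere and independent of the $\xi_{k,j}$.

Condition (C4) is a random version of the isotropic case (4.2) of Wang and Jiang (2018). For $\lambda>0$ put $Q_n=\lambda(S_n+\lambda I)^{-1}$ and $w=Q_n(\bar X_1-\bar X_2)$. The *efficiency* and the *covariance factor* of RLDA are

$$
\rho_n(\lambda)=\frac{\{w^\top(\mu_1-\mu_2)\}^2}{\Delta^2\,w^\top\Sigma w},
\qquad
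e_n(\lambda)=\frac{\langle\Sigma Q_n\rangle^2}{\langle(\Sigma Q_n)^2\rangle}.\tag{2.1}
$$

Thus $\Delta^2\rho_n$ is the Fisher ratio of $w$. For a new observation $X$ from the same populations, with equal class weights, the best affine predictor of the $\pm1$ label from $w^\top X$ has mean squared error $(1+\Delta^2\rho_n/4)^{-1}$. If the new observation is normal, the best classifier based on $w^\top X$ has error rate $\Phi(-\Delta\sqrt{\rho_n}/2)$. For a non-normal new observation the Fisher ratio does not determine the error rate, and we make no claim about that rate.

### 2.1 The normal benchmark

For $\kappa>0$ let $s(x)=x/(x+\kappa)$ and $t_j=\int s^j\,dH$. With $\lambda=\kappa(1-yt_1)$, the limits of Wang and Jiang (2018) satisfy $R_1=(1+yR_1)t_1$ and $R_2=\{(1+yR_1)^2+yR_2\}t_2$; see the proof of their Proposition 3.1. For normal populations, therefore,

$$
e_n(\lambda)\overset{p}{\to}\frac{R_1^2(\lambda)}{R_2(\lambda)}=\frac{t_1^2}{t_2}(1-yt_2).\tag{2.2}
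$$

We denote by $e_{\rm N}(H,y)$ the supremum of (2.2) over $\lambda>0$, that is, over $\kappa>0$ with $yt_1<1$.

### 2.2 A variance inequality for the resolvent

Our basic inequality holds in finite samples when the sample size is Poisson.

**Theorem 2.1.** *Let $x_1,x_2,\dots$ be i.i.d. with any distribution on $\mathbb R^p$, and let $N$ be an independent Poisson variable with mean $n>0$. Put $Q=(I+\sum_{i\le N}x_ix_i^\top)^{-1}$ and $A=I-EQ$. For every symmetric matrix $M$,*

$$
E\operatorname{tr}(MQ)^2\ \ge\ \operatorname{tr}\{M(I-A)\}^2+\frac{\{\operatorname{tr}MA(I-A)\}^2}{n-\operatorname{tr}A^2}.\tag{2.3}
$$

The first term on the right is the value the left side would have if $Q$ were nonrandom. The second has exactly the form of the known correction for normal samples, recalled in Lemma 5.1. In this sense normal sampling produces the least noise compatible with a given mean resolvent.

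### 2.3 Dimension effect for a given mean resolvent

Let $\mathcal A_n=\{A:0\preceq A\preceq I,\ \operatorname{tr}A\le n\}$. For $A\in\mathcal A_n$ define, with $0/0=0$,

$$
M_1(A)=\langle\Sigma(I-A)\rangle,\qquad
M_2(A)=\langle\{\Sigma(I-A)\}^2\rangle+\frac{\langle\Sigma A(I-A)\rangle^2}{n/p-\langle A^2\rangle}.
$$

**Theorem 2.2.** *Assume (C1)–(C4), fix $\lambda>0$, and let $A_n=E\{S_n(S_n+\lambda I)^{-1}\}$. Then $A_n\in\mathcal A_n$ and*

$$
\rho_n(\lambda)\le e_n(\lambda)+o_p(1),\qquad
e_n(\lambda)\le\frac{M_1^2(A_n)}{M_2(A_n)}+o_p(1).\tag{2.4}
$$

*The second relation is an equality when $P_1=P_2=N(0,\Sigma)$.*

The populations enter (2.4) only through $A_n$. Normal populations confine this matrix, asymptotically, to the curve $\Sigma(\Sigma+\kappa I)^{-1}$. Other populations can leave the curve, and $A_n$ need not commute with $\Sigma$.

## 3 The Smallest Dimension Effect

### 3.1 The exact optimum

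For $c,\theta\ge0$, $\zeta\in[0,1]$ and $z\ge0$, put $\omega=c^2+2\theta$ and

$$
\psi(z)=\max_{0\le a\le1}\Big[2z(1-a)-\{z(1-a)+ca\}^2-2\theta a\Big],
$$

$$
\Xi(z)=\begin{cases}\max\{\psi(z),\ \zeta\},& z\le1,\\ \max\{\psi(z),\ 1-\omega-\zeta\},& z>1.\end{cases}
$$

The maximum defining $\psi$ is attained at $a=0$ if $z(z-c-1)\le\theta$. Otherwise it is attained at

$$
a=\min\Big\{1,\ \frac{z(z-c-1)-\theta}{(z-c)^2}\Big\}.\tag{3.1}
$$

We have $-\omega\le\psi\le1$, and $\psi(z)=2z-z^2$ on $[0,1]$. In particular $\psi(1)=1$, so $\Xi$ is jointly continuous in $z$ and the parameters. Define

$$
\Psi(\alpha)=\inf_{c,\theta\ge0,\ 0\le\zeta\le1}\Big\{\frac{\omega}{y}+\int\Xi(\alpha x)\,dH(x)\Big\},
\qquad e^*(H,y)=\sup_{\alpha>0}\Psi(\alpha).\tag{3.2}
$$

**Theorem 3.1.** *Assume (C1), (C2) and (C4).*

*(i) For all populations satisfying (C3) and every fixed $\lambda>0$,*
$$\max\{\rho_n(\lambda),e_n(\lambda)\}\le e^*(H,y)+o_p(1).$$

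*(ii) For every $\varepsilon>0$ there are constants $\lambda>0$ and $\pi\in(0,1)$, and matrices $C,C'$ with eigenvalues in a fixed compact subset of $(0,\infty)$, with the following property. For large $n$ the populations*
$$P_1=P_2=(1-\pi)N(0,C)+\pi N(0,C')$$
*satisfy (C3), and $\min\{\rho_n(\lambda),e_n(\lambda)\}\ge e^*(H,y)-\varepsilon$ with probability tending to one.*

The optimum depends neither on $\Delta$ nor on how $n$ is divided between the classes. A favourable population can bring the first factor of (1.1) arbitrarily close to one, but it can raise the second only to $e^*$.

**Remark 3.1.** The bound on $\rho_n$ also covers any data-driven $\lambda$ confined to a fixed compact subset of $(0,\infty)$. Indeed, $\tilde w=(S_n+\lambda I)^{-1}(\bar X_1-\bar X_2)$ satisfies $\|\partial_\lambda\tilde w\|\le\|\tilde w\|/\lambda$. By (C2), $\rho_n$ is then Lipschitz on such a set with a constant that is nonrandom and free of $n$, so (i) can be applied on a finite grid. We do not treat sequences $\lambda_n$ tending to zero or infinity.

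**Remark 3.2.** Since $\min_\alpha\langle\{\alpha(S_n+\lambda I)^{-1}\Sigma-I\}^2\rangle=1-e_n(\lambda)$, the number $1-e^*$ is also the infimum, over populations and fixed $\lambda$, of the limiting loss of the precision matrix estimators studied by Wang, Pan, Tong and Zhu (2015).

### 3.2 Comparison with normal populations

**Proposition 3.1.** *Let $H$ have compact support in $(0,\infty)$. If $H$ is not a point mass, then $e^*(H,y)>e_{\rm N}(H,y)$ for every $y>0$.*

For a point mass both quantities equal one.

The two entries of the maximum in $\Xi$ correspond to two ways of treating an eigenvalue $z$ of $\alpha\Sigma$. The first is to shrink it on its own, using the weight (3.1) in place of the normal weight $s$. The second is to pair an eigenvalue below one with an eigenvalue above one. Their plane contains a unit vector $v$ with $\alpha v^\top\Sigma v=1$. If most observations vary in that plane only orthogonally to $v$, then for small $\lambda$ the matrix $Q_n$ acts there almost as $vv^\top$. One dimension is lost, and the other is scaled correctly with almost no sampling noise.

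Pairing eigenvalues is a familiar way to compress a symmetric matrix to a multiple of the identity (Fan and Pall, 1957; Choi, Kribs and Życzkowski, 2006). Lemma 5.2 shows that in our problem nothing beyond single eigenvalues and such pairs can help.

## 4 Examples

### 4.1 Two distinct eigenvalues

Let $y>2$ and $H=(1-y^{-1})\delta_1+y^{-1}\delta_K$. Taking $\alpha=1$ and using $\Xi(1)=1$ and $\Xi(K)\ge-\omega$ gives $e^*\ge1-1/y$.

In contrast, $e_{\rm N}\to1/y$ as $K\to\infty$. For $\kappa\le\sqrt K$ we have $1-yt_2\le1-s(K)^2\to0$. For $\kappa\ge\sqrt K$ we have $s(1)/s(K)\le K^{-1/2}$, so $t_1^2/t_2\to1/y$ uniformly, and $1-yt_2\to1$ as $\kappa\to\infty$. When $y$ and $K$ are large, a change of population can therefore move the covariance factor from near zero to near one.

### 4.2 Widely spread eigenvalues

Let $H_K$ be the law of $x$ when $\log x$ is uniform on $[0,\log K]$.

**Theorem 4.1.** *Let $y>0$, and take infima over laws with compact support in $(0,\infty)$. Then*

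$$
\inf_H e_{\rm N}(H,y)=\lim_{K\to\infty}e_{\rm N}(H_K,y)=
\begin{cases}1-y,& y\le1/2,\\ 1/(4y),& y\ge1/2,\end{cases}\tag{4.1}
$$

$$
\inf_H e^*(H,y)=\lim_{K\to\infty}e^*(H_K,y)=
\begin{cases}1-y,& y\le2-\sqrt3,\\ 2\sqrt3-3+(2-\sqrt3)^2/y,& 2-\sqrt3\le y\le2,\\ 1/y,& y\ge2.\end{cases}\tag{4.2}
$$

| $y$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Normal populations, (4.1) | 0.750 | 0.500 | 0.250 | 0.125 | 0.063 |
| All populations, (4.2) | 0.750 | 0.608 | 0.536 | 0.500 | 0.250 |

The value $1-y$ is the covariance factor of unregularized LDA in Theorem 2.2 of Wang and Jiang (2018). In the limit $K\to\infty$, no combination of fixed ridge parameter and population improves on it up to $y=2-\sqrt3\approx0.268$. Beyond that point pairing becomes profitable.

### 4.3 Sign-symmetric populations

Call the populations *sign-symmetric* if, in some orthonormal eigenbasis of $\Sigma$, both laws are invariant under a sign change of any single coordinate. Elliptical laws have this property, and so do laws with independent symmetric principal components.

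**Proposition 4.1.** *Given $y,\varepsilon>0$, the following holds for all sufficiently large $K$. Under (C1)–(C4) with $H=H_K$, sign-symmetric populations satisfy $e_n(\lambda)\le e_{\rm N}(H_K,y)+\varepsilon+o_p(1)$ for every fixed $\lambda>0$.*

The gap between (4.1) and (4.2) therefore cannot be seen within elliptical models. The proof shows that it requires a mean resolvent that does not commute with $\Sigma$.

## 5 Appendix

The first lemma is the normal case of Proposition 1 of Bach (2024) and the two formulas displayed after it. The convergence of spectral measures assumed there holds along subsequences, which suffices for the form below.

**Lemma 5.1.** *Assume (C1) and fix $\lambda>0$. Let $C$ and $M$ be nonrandom symmetric matrices with eigenvalues in a fixed compact subset of $(0,\infty)$, and let $(n-2)S_n\sim\mathrm{Wishart}(C,n-2)$. Put $A=C(C+\kappa I)^{-1}$, where $\kappa>0$ solves $\lambda=\kappa\{1-\operatorname{tr}A/(n-2)\}$. Then*

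$$
\langle MQ_n\rangle=\langle M(I-A)\rangle+o_p(1),
$$

$$
\langle(MQ_n)^2\rangle=\langle\{M(I-A)\}^2\rangle+\frac{\langle MA(I-A)\rangle^2}{n/p-\langle A^2\rangle}+o_p(1).
$$

The second lemma solves a matrix optimization problem whose objective is not concave in general.

**Lemma 5.2.** *Let $Z$ be positive definite with eigenvalues $z_1,\dots,z_p$, and let $c,\theta\ge0$. Put*
$$f_{c,\theta}(A)=\operatorname{tr}\big[2Z(I-A)-\{(I-A)Z+cA\}^2-2\theta A\big].$$
*Then*
$$\max_{0\preceq A\preceq I}f_{c,\theta}(A)=\min_{0\le\zeta\le1}\sum_{i=1}^p\Xi(z_i).$$

*Proof of Lemma 5.2.* Write $f=f_{c,\theta}$ and $Q=I-A$. Suppose that on a $k$-dimensional subspace invariant under $Z$ and $A$, the matrix $Q$ is a projection of rank $l$ with $QZQ=Q$. Since $AQ=0$ there, the contribution of this subspace to $f$ is

$$l-(k-l)\omega.\tag{5.1}$$

*Lower bound.* Call $i$ low if $z_i\le1$, and high otherwise. As a function of $\zeta\in\mathbb R$, the sum $\sum_i\Xi(z_i)$ is convex and piecewise linear. It is nonincreasing for $\zeta\le0$, since $\psi\ge0$ at low indices. It is nondecreasing for $\zeta\ge1$, since $\psi\ge-\omega$. Hence it has a global minimizer $\zeta\in[0,1]$. With $\zeta'=1-\omega-\zeta$, the signs of its one-sided derivatives give

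$$
\#\{\text{low}:\psi<\zeta\}\le\#\{\text{high}:\psi\le\zeta'\},\qquad
\#\{\text{high}:\psi<\zeta'\}\le\#\{\text{low}:\psi\le\zeta\}.
$$

We can therefore select equally many low and high indices, including all those with $\psi$ strictly below the relevant level and none with $\psi$ above it. Match the selected low indices with the selected high ones. In the plane of each pair take $Q=vv^\top$, where $\|v\|=1$ and $v^\top Zv=1$. By (5.1) the pair contributes $1-\omega=\zeta+\zeta'$. On each remaining eigenvector use the weight attaining $\psi(z_i)$. The total is $\sum_i\Xi(z_i)$.

*Upper bound.* By continuity we may assume $\gamma=c+\theta>0$. Put $b=1-c$, $D=Z-cI$ and
$$\phi(d)=d^2-bd-\gamma=(d+c)(d-1)-\theta.$$
Then
$$f(A)=\operatorname{tr}(2Z-Z^2)+2\operatorname{tr}A\phi(D)-\operatorname{tr}(AD)^2.$$

Let $A$ be a maximizer, and let $\Gamma=\phi(D)-DAD$ be half the gradient of $f$ at $A$. Then $A$ maximizes $\operatorname{tr}\Gamma A'$ over $0\preceq A'\preceq I$. So $A$ is the identity on the positive spectral subspace of $\Gamma$ and zero on the negative one. It follows that $A$ commutes with $\Gamma$, and that $\Gamma$ annihilates every eigenvector of $A$ with eigenvalue in $(0,1)$.

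Consequently
$$Y=Q(\Gamma+\gamma I)=QDQD-bQD$$
is symmetric and commutes with $A$. The product $DY=DQDQD-bDQD$ is also symmetric, so $Y$ commutes with $D$. Each eigenspace of $Y$ is thus invariant under $A$ and $Z$, and $f$ splits over these spaces. Fix any $\zeta\in[0,1]$. It suffices to prove $f(A)\le\sum_i\Xi(z_i)$ when $Y=\eta I$. In that case every eigenvalue $a\in(0,1)$ of $A$ satisfies $(1-a)\gamma=\eta$.

*Case $\eta\ne0$.* Here $Q$ is invertible, so $A=a\Pi$ for some $a\in(0,1)$ and a projection $\Pi$, possibly zero, with $\Gamma\Pi=0$. Choose an orthonormal basis of the range of $\Pi$ consisting of vectors $v$ with $\Pi Dv=\tau v$. From $\Gamma v=0$ we get $\phi(D)v=a\tau Dv$. Summing over the basis,

$$f(A)-f(0)=\sum a^2\tau^2.\tag{5.2}$$

The polynomial $\phi(d)-a\tau d$ has constant term $-\gamma$, so its roots satisfy $d_-<0<d_+$. The vector $v$ lies in $\ker(D-d_-I)\oplus\ker(D-d_+I)$.

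If $\tau=v^\top Dv$ were negative, $d_-$ would be an eigenvalue of $D$. Then $d_-\in(-c,0)$ and $\phi(d_-)\le0$, contradicting $\phi(d_-)=a\tau d_->0$. Hence $\tau\ge0$.

Suppose $\tau>0$ occurs with multiplicity $l$. The form $v^\top Dv$ is positive definite on the corresponding $l$-dimensional space. So $d_+$ is an eigenvalue of $D$ of multiplicity at least $l$, and $\tau\le d_+$. At $z=d_++c$ the scalar weight $a'=a\tau/d_+\in(0,1)$ gives
$$\psi(z)-(2z-z^2)\ge2a'\phi(d_+)-a'^2d_+^2=a^2\tau^2.$$
Distinct values of $\tau$ give distinct $d_+$, because $a\tau=\phi(d_+)/d_+$. Also $\psi(z)\ge2z-z^2$ for every $z$. Thus (5.2) yields $f(A)\le\sum_i\psi(z_i)\le\sum_i\Xi(z_i)$.

*Case $\eta=0$.* Now $A$ has no eigenvalue in $(0,1)$, so $Q$ is a projection. If $v=Qv$ and $QDv=\tau v$, then $0=Y^\top v=(\tau-b)Dv$. When $\tau\ne b$, the vector $v$ is therefore a common eigenvector of $A$ and $Z$. We split it off, and it contributes at most $\psi(c)\le\Xi(c)$.

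On the remaining space, of dimension $k$, we have $QDQ=bQ$, that is, $QZQ=Q$. Let $l$ be the rank of $Q$ there. Let $k_-,k_0,k_+$ count the eigenvalues of $Z$ there that are below, equal to and above one. By interlacing, $k_-+k_0\ge l$ and $k_0+k_+\ge l$. Summing over this space,

$$
\sum\{\Xi(z_i)+\omega\}\ge(k_-+k_0)(\zeta+\omega)+(k_0+k_+)(1-\zeta)\ge l(1+\omega).
$$

By (5.1) this is the required inequality. ∎

### 5.1 Proof of Theorem 2.1

We reveal the sample in continuous time, which is a standard device for Poisson functionals (Last and Penrose, 2017). Let $\nu$ be $n$ times the law of $x_1$. Let $W_t$ be the sum of $xx^\top$ over the points that arrive by time $t$ in a Poisson process with intensity $dt\,\nu(dx)$. Then $Q$ has the law of $(I+W_1)^{-1}$.

Fix $c\in\mathbb R$. For $G\succeq I$ and $0\le t\le1$ define

$$
U_t(G)=E(G+W_{1-t})^{-1},\qquad F_t(G)=\operatorname{tr}\{U_t(G)(M-cG)+cI\}^2 .
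$$

At the endpoints,

$$F_0(I)=\operatorname{tr}\{(I-A)M+cA\}^2,\qquad F_1(G)=\operatorname{tr}(G^{-1}M)^2.\tag{5.3}$$

For given $t,G,x$ write

$$
U=U_t(G),\quad T=M-cG,\quad V=UT+cI,\quad J=U-U_t(G+xx^\top).
$$

The backward equation gives $\partial_tU=\int J\,\nu(dx)$, and hence $\partial_tF_t(G)=2\int\operatorname{tr}(VJT)\,\nu(dx)$.

We have $0\preceq J\preceq U\preceq G^{-1}$ and $\|G^{-1/2}TG^{-1/2}\|\le\|M\|+|c|$. Conjugating by $G^{1/2}$ shows that $F_t$ and $\partial_tF_t$ are bounded uniformly in $t$ and $G$. Dynkin's formula therefore applies without any moment assumption:

$$
EF_1(I+W_1)-F_0(I)=\int_0^1E\int\mathcal D_t(I+W_t,x)\,\nu(dx)\,dt,\tag{5.4}
$$

where $\mathcal D_t(G,x)=F_t(G+xx^\top)-F_t(G)+2\operatorname{tr}(VJT)$.

Put $v=(U-J)x$ and $g=1-x^\top v$. Replacing $G$ by $G+xx^\top$ turns $V$ into
$$(U-J)(T-cxx^\top)+cI=V-JT-cvx^\top.$$
Therefore

$$
\begin{aligned}
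\mathcal D_t(G,x)&=\operatorname{tr}(JT+cvx^\top)^2-2c\,x^\top Vv\\
&=\operatorname{tr}(JT)^2+2c\,x^\top JTv+c^2(1-g)^2-2c\,x^\top UTv-2c^2(1-g)\\
&=\operatorname{tr}(JT)^2-2c\,v^\top Tv+c^2g^2-c^2 .
\end{aligned}\tag{5.5}
$$

With $R=(G+W_{1-t})^{-1}$, the Sherman–Morrison formula gives

$$
J=E\frac{Rxx^\top R}{1+x^\top Rx},\qquad v=E\frac{Rx}{1+x^\top Rx},\qquad g=E\frac1{1+x^\top Rx}>0 .
$$

By the Cauchy–Schwarz inequality, $vv^\top\preceq gJ$. Thus $v=\sqrt g\,J^{1/2}v_0$ for some $\|v_0\|\le1$, and

$$
|v^\top Tv|\le g\,\|J^{1/2}TJ^{1/2}\|\le g\,\{\operatorname{tr}(JT)^2\}^{1/2}.
$$

This step does not require $T$ to be definite. Substituting in (5.5),

$$
\mathcal D_t(G,x)\ge\big[\{\operatorname{tr}(JT)^2\}^{1/2}-|c|g\big]^2-c^2\ge-c^2.
$$

Since $\nu$ has mass $n$, (5.3) and (5.4) yield

$$E\operatorname{tr}(MQ)^2\ge\operatorname{tr}\{(I-A)M+cA\}^2-c^2n.\tag{5.6}$$

Finally, $\operatorname{tr}(I-Q)\le N$, strictly when $N\ge1$. Hence $\operatorname{tr}A^2\le\operatorname{tr}A<n$, and maximizing (5.6) over $c$ gives (2.3). ∎

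### 5.2 Proof of Theorem 2.2

The rank of $S_n$ is less than $n$, so $A_n\in\mathcal A_n$. Every $A\in\mathcal A_n$ satisfies
$$0\le\operatorname{tr}\Sigma A(I-A)\le\sigma_+(n-\operatorname{tr}A^2).$$
It follows that

$$
M_2(A)=\max_{c\in\mathbb R}\big[\langle\{(I-A)\Sigma+cA\}^2\rangle-c^2n/p\big],\tag{5.7}
$$

with the maximum attained in $[0,\sigma_+]$. In particular, $M_1$ and $M_2$ are uniformly Lipschitz on $\mathcal A_n$ with respect to the nuclear norm divided by $p$. Also $M_1^2\le M_2\le2\sigma_+^2$. Since $ES_n=\Sigma$, operator convexity of the inverse gives

$$M_1(A_n)\ge\sigma_-\lambda/(\lambda+\sigma_+).\tag{5.8}$$

Replacing $S_n$ by another positive semidefinite matrix at rank distance $r$ changes $Q_n$ by a matrix of rank at most $r$ and norm at most one. This changes $\langle(\Sigma Q_n)^j\rangle$, $j=1,2$, by $O(r/p)$. Replacing one observation corresponds to $r\le2$. By the Efron–Stein inequality both traces therefore have variance $O(1/n)$.

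Extend each noise sequence to an infinite one, and take independent Poisson variables $N_k$ with means $n_k$. The matrix $(n-2)^{-1}\sum_k\sum_{j\le N_k}\xi_{k,j}\xi_{k,j}^\top$ differs from $S_n$ in rank by at most $2+\sum_k|N_k-n_k|$. This quantity has mean $O(\sqrt n)$. The pooled vectors $\xi_{k,j}/\sqrt{\lambda(n-2)}$, $j\le N_k$, form a Poisson process of total intensity $n$, so Theorem 2.1 applies to them with $M=\Sigma$. Hence

$$
\langle\Sigma Q_n\rangle=M_1(A_n)+o_p(1),\qquad \langle(\Sigma Q_n)^2\rangle\ge M_2(A_n)-o_p(1).
$$

Together with (5.8), this proves the second relation in (2.4).

For normal populations, let $A$ be the matrix of Lemma 5.1 with $C=\Sigma$. Apply the first formula of that lemma with $M=2I+A_n-A$ and with $M=2I$, and take expectations. This gives $\langle(A_n-A)^2\rangle\to0$. The second formula, with $M=\Sigma$, then gives equality.

For the first relation, put $B=\Sigma^{1/2}Q_n\Sigma^{1/2}$ and $h=\Delta^{-1}\Sigma^{1/2}Q_n(\bar\xi_1-\bar\xi_2)$. Then
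$$\rho_n=\frac{(u^\top Bu+u^\top h)^2}{\|Bu+h\|^2}.$$
Here $\|B\|\le\sigma_+$, $\|h\|=O_p(1)$, and $u$ is independent of $(B,h)$. Conditionally on the noise, $u^\top B^ju$ has mean $\langle B^j\rangle$ and variance $O(1/p)$. The variables $u^\top h$ and $u^\top Bh$ have mean zero and variance $O(\|h\|^2/p)$. Therefore

$$
\rho_n=\frac{\langle\Sigma Q_n\rangle^2}{\langle(\Sigma Q_n)^2\rangle+\|h\|^2}+o_p(1),\tag{5.9}
$$

which completes the proof. ∎

### 5.3 Proof of Theorem 3.1

Put $L_n(A,\alpha)=2\alpha M_1(A)-\alpha^2M_2(A)$. When $M_1(A)>0$, its maximum over $\alpha$ is $M_1^2(A)/M_2(A)$. Let $f_{c,\theta}$ be as in Lemma 5.2 with $Z=\alpha\Sigma$. By (5.7),

$$
L_n(A,\alpha)=\min_{c\ge0}\,p^{-1}\{f_{c,0}(A)+c^2n\},\tag{5.10}
$$

with the minimum attained in $[0,\alpha\sigma_+]$.

*Part (i).* For $A\in\mathcal A_n$, add $2\theta(n-\operatorname{tr}A)\ge0$ inside the braces and apply Lemma 5.2. For all admissible $c,\theta,\zeta$ this gives
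$$L_n(A,\alpha)\le\frac{\omega n}{p}+\int\Xi(\alpha x)\,dF^\Sigma(x).$$
Since $\Xi$ is continuous,

$$
\limsup_n\ \max_{A\in\mathcal A_n}L_n(A,\alpha_n)\le\Psi(\alpha)\le e^*\qquad\text{whenever }\alpha_n\to\alpha\in(0,\infty).\tag{5.11}
$$

By (5.8), the numbers $\alpha_n=M_1(A_n)/M_2(A_n)$ stay in a compact subset of $(0,\infty)$. Applying (5.11) along subsequences and using Theorem 2.2 proves (i).

*Part (ii), step 1: choice of the mean resolvent.* Fix $\alpha$ with $\Psi(\alpha)\ge e^*-\varepsilon/4$. For a matrix $\Sigma'$ of any dimension, $Z=\alpha\Sigma'$ and $0\preceq A\preceq I$, let

$$
m(A,\Sigma')=\Big(\big\langle2Z(I-A)-\{Z(I-A)\}^2\big\rangle,\ \langle ZA(I-A)\rangle,\ \langle A^2\rangle,\ \langle A\rangle\Big),
$$

with traces normalized by that dimension.

Let $\mathcal K_\delta\subset\mathbb R^4$ be the closure of the set of these vectors, where $\Sigma'$ has spectrum in $[\sigma_-,\sigma_+]$ and $F^{\Sigma'}$ is within $\delta$ of $H$ in quadratic Wasserstein distance. This set is compact. It is convex, because direct sums of copies realize rational convex combinations and Wasserstein balls are convex. Put $\mathcal K=\bigcap_{\delta>0}\mathcal K_\delta$.

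Every point of $\mathcal K$ is a limit of vectors $m(A^{(n)},\Sigma)$ along our given sequence $\Sigma$. To see this, take a pair $(A,\Sigma')$ from the definition of $\mathcal K_\delta$ whose vector is within $\delta$ of the point. Repeat it along the diagonal, fill in the boundedly many remaining coordinates, and rotate so that the ordered eigenvectors agree with those of $\Sigma$. The resulting covariance matrix $\Sigma''$ satisfies $\langle(\Sigma-\Sigma'')^2\rangle\le\delta^2+o(1)$. Replacing it by $\Sigma$ changes $m$ by $O(\delta)+o(1)$. A diagonal argument in $\delta$ proves the claim.

Now let
$$\ell(m;c,\theta)=m_1-2cm_2+c^2(1/y-m_3)+2\theta(1/y-m_4).$$
At $m=m(A,\Sigma')$ this equals $\omega/y$ plus the normalized value of $f_{c,\theta}(A)$. Lemma 5.2 and the joint continuity of $\Xi$ show, on letting $\delta\to0$, that

$$
\max_{m\in\mathcal K}\ell(m;c,\theta)=\frac\omega y+\min_{0\le\zeta\le1}\int\Xi(\alpha x)\,dH(x).
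$$

On $\mathcal K'=\{m\in\mathcal K:m_4\le1/y\}$ we have $m_3\le1/y$, so $\ell$ is convex in $c$ there. It is affine in $m$ and in $\theta$ everywhere. We use Sion's (1958) minimax theorem, which allows the maximum and infimum of a continuous concave–convex function on convex sets to be exchanged when the first set is compact. Two applications give

$$
\max_{\mathcal K'}\inf_{c\ge0}\ell(m;c,0)
=\inf_{c\ge0}\max_{\mathcal K}\inf_{\theta\ge0}\ell(m;c,\theta)
=\inf_{c,\theta\ge0}\max_{\mathcal K}\ell(m;c,\theta)=\Psi(\alpha).
$$

Take matrices $A^{(n)}$ whose vectors converge to a maximizer on the left. For a small $\delta>0$ put
$$A=(1-2\delta)A^{(n)}+\delta\min(1,1/y)\,I.$$
Its eigenvalues lie in $[\delta\min(1,1/y),\,1-\delta]$, and $\operatorname{tr}A\le(1-\delta/2)(n-2)$ for large $n$. The minimum in (5.10) is attained in a bounded interval. We can therefore fix $\delta$ so small that

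$$\liminf_n\frac{M_1^2(A)}{M_2(A)}\ge\liminf_nL_n(A,\alpha)\ge e^*-\varepsilon/2.\tag{5.12}$$

*Step 2: choice of the population.* Set

$$
C=\frac{\lambda\,A(I-A)^{-1}}{1-\operatorname{tr}A/(n-2)},\qquad C'=\frac{\Sigma-(1-\pi)C}{\pi},\qquad 0<\pi<\tfrac12 .
$$

The eigenvalues of $C/\lambda$ lie in a fixed compact subset of $(0,\infty)$. For a small fixed $\lambda$ we have $C\preceq\Sigma/2$. Then $C'$ has the required spectral bounds, and the mixture has covariance $\Sigma$. The implied constants below do not depend on $\lambda$ or $\pi$.

Suppose first that all noise vectors are $N(0,C)$. Lemma 5.1 applies with exactly our matrix $A$, and it gives $\langle(\Sigma Q_n)^j\rangle=M_j(A)+o_p(1)$ for $j=1,2$. To obtain the mixture, replace each vector independently with probability $\pi$ by an $N(0,C')$ vector. This changes $S_n$ in rank by at most twice the number replaced. So, with probability tending to one,

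$$\langle(\Sigma Q_n)^j\rangle=M_j(A)+O(\pi),\qquad j=1,2.\tag{5.13}$$

It remains to bound $h$ in (5.9). In class $k$, let $r$ be the number of replaced vectors. Let $\bar\xi'$ be their mean and $\bar\xi^\circ$ the mean of the others, and put $v=\bar\xi'-\bar\xi^\circ$. Then

$$
\bar\xi_k=\bar\xi^\circ+\frac r{n_k}v,\qquad (n-2)S_n\succeq\frac{r(n_k-r)}{n_k}vv^\top .
$$

Since $Q_n^2\preceq Q_n$,

$$
\Big\|\frac r{n_k}Q_nv\Big\|^2\le\frac{\lambda r^2}{n_k^2}\,v^\top(S_n+\lambda I)^{-1}v\le\frac{\lambda\,r(n-2)}{n_k(n_k-r)} .
$$

Also $\|Q_n\bar\xi^\circ\|^2\le\|\bar\xi^\circ\|^2=\operatorname{tr}C/(n_k-r)+o_p(1)$. As $r/n_k\to\pi<1/2$ in probability, $\|h\|^2=O(\lambda)$ with probability tending to one.

We have $M_2(A)\ge M_1^2(A)\ge(\delta\sigma_-)^2$. Hence (5.9), (5.12) and (5.13) give (ii) for sufficiently small fixed $\pi$ and $\lambda$. ∎

### 5.4 Proof of Proposition 3.1

Let $a(x)$ be a continuous function with values in $[0,1]$ and $y\int a\,dH\le1$. Put $z=\alpha x$ and

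$$
L(a,\alpha)=\inf_{c\ge0}\Big[\frac{c^2}y+\int\big(2z(1-a)-\{z(1-a)+ca\}^2\big)\,dH\Big].
$$

The definition of $\psi$ gives $L(a,\alpha)\le\Psi(\alpha)\le e^*$. If $y\int a^2\,dH<1$, the minimizing $c$ is unique. The derivative of $L$ in a feasible direction $\dot a$ is then

$$2\int\{z(\chi-1)-c\chi\}\,\dot a\,dH,\qquad \chi=z(1-a)+ca.\tag{5.14}$$

The right side of (2.2) extends continuously to the closure in $[0,\infty]$ of its range of $\kappa$. Let $\kappa$ be a maximizer. It is not zero, because near zero $t_1^2/t_2=1-O(\kappa^2)$, while $1-yt_2$ has a positive derivative.

If $0<\kappa<\infty$, take $a=s$ and $\alpha=t_1(1-yt_2)/(\kappa t_2)$. Using $x(1-s)=\kappa s$, we find
$$c=yt_1,\qquad \chi=(t_1/t_2)\,s,\qquad L(a,\alpha)=e_{\rm N}.$$
At the left end of the support of $H$ we have $0<\chi\le1$, so the expression in braces in (5.14) is negative there. Lowering $a$ slightly near that point is feasible and increases $L$.

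If $\kappa=\infty$, take $a=0$ and $\alpha=\int x\,dH/\int x^2\,dH$. Then $c=0$, $\chi=z$ and $L(a,\alpha)=e_{\rm N}$. As $H$ is not a point mass, $z>1$ at the right end of its support. Raising $a$ slightly there is feasible and increases $L$. In both cases $e^*>e_{\rm N}$. ∎

### 5.5 Proof of Theorem 4.1

*Normal populations.* Since $t_2\le t_1$, the quantity (2.2) is at least $t_1(1-yt_1)$. As $t_1$ ranges over $(0,\min(1,1/y))$, this gives the lower bound in (4.1) for every $H$.

Now take $H=H_K$ with $K\ge2$. Integration gives $t_1-t_2\le s(K)/\log K$. Since $s\ge s(K)/2$ on $[K/2,K]$, we also have $t_2\ge s(K)^2\log2/(4\log K)$. Hence, uniformly in $\kappa$,

$$\frac{t_1^2}{t_2}=t_2+2(t_1-t_2)+\frac{(t_1-t_2)^2}{t_2}=t_2+O(1/\log K).$$

Maximizing $t_2(1-yt_2)$ over $[0,1]$ proves (4.1).

*Upper bound in (4.2).* Substituting $\beta=z(1-a)$ in the definition of $\psi$ shows that, for $c\le1$,
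$$\psi(\infty)=\max_{\beta\ge0}\{2\beta-(\beta+c)^2\}-2\theta=1-2c-2\theta.$$
Also $\psi(0)=0$. Under $H_K$ the variable $\log(\alpha x)$ is uniform on an interval of length $\log K$. Since $\Xi$ is bounded, for fixed $c\le1$, $\theta$ and $\zeta$ we obtain

$$
\limsup_{K\to\infty}\ \sup_{\alpha>0}\int\Xi(\alpha x)\,dH_K(x)\le\max\{\zeta,\ 1-2c-2\theta,\ 1-\omega-\zeta\}.\tag{5.15}
$$

For $y\le2$ choose $\theta=0$, $c=\min(y,2-\sqrt3)$ and $\zeta=1-2c$. Then $c^2-4c+1\ge0$, which says that $1-\omega-\zeta\le1-2c$. Thus $\limsup_Ke^*(H_K,y)\le c^2/y+1-2c$, which is the value in (4.2). For $y\ge2$ choose $c=\zeta=0$ and $\theta=1/2$. The resulting bound is $1/y$.

*Lower bound in (4.2).* Fix $H$ and any sequences satisfying (C1) and (C2). Let $r,q\ge0$ satisfy $2r+q\le1$ and $0<y(r+q)<1$. Choose $\alpha_n\in[1/\sigma_+,1/\sigma_-]$ so that the largest $\lfloor rp\rfloor+\lfloor qp\rfloor$ eigenvalues of $\alpha_n\Sigma$ are at least one and the others are at most one. Pass to a subsequence on which $\alpha_n$ converges.

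Pair $\lfloor rp\rfloor$ of the large eigenvalues with small ones, as in Lemma 5.2. On the other $\lfloor qp\rfloor$ large eigenvalues take $a=1-\beta/z$, where $\beta\in[0,1]$. On the unpaired small eigenvalues take $a=0$; these contribute $2z-z^2\ge0$. The resulting matrix satisfies
$$\langle A^2\rangle\le\langle A\rangle\le r+q,\qquad\langle\alpha_n\Sigma A(I-A)\rangle\le q\beta.$$
By (5.11),

$$
e^*\ge r+q(2\beta-\beta^2)-\frac{q^2\beta^2}{1/y-r-q}.
$$

With $\beta=1-yq/(1-yr)$ the right side equals $r+q\beta$. We choose $r$ and $q$ as follows.

* For $y\le2-\sqrt3$, take $r=0$ and $q=1$. The bound is $1-y$.
* For $2-\sqrt3<y<2$, take $r=\{1-(2-y)/\sqrt3\}/y$ and $q=1-2r$. Then $r,q>0$ and $yq/(1-yr)=2-\sqrt3<1$, so the choice is admissible. The bound is $2\sqrt3-3+(2-\sqrt3)^2/y$.
* For $y\ge2$, take $q=0$ and let $r\uparrow1/y$. The bound tends to $1/y$. ∎

### 5.6 Proof of Proposition 4.1

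By sign symmetry $A_n$ commutes with every coordinate reflection in the given eigenbasis, so it is diagonal in that basis. Then (5.10), with $\psi$ evaluated at $\theta=0$, gives

$$L_n(A_n,\alpha)\le\frac{c^2n}{p}+\int\psi(\alpha x)\,dF^\Sigma(x)\qquad(c\ge0).$$

Take $c=\min(y,1/2)$. As in the proof of Theorem 3.1(i),
$$e_n(\lambda)\le\frac{c^2}y+\sup_{\alpha>0}\int\psi(\alpha x)\,dH_K(x)+o_p(1).$$
By the argument for (5.15), the supremum is at most $1-2c+\varepsilon$ for large $K$. Finally, $c^2/y+1-2c$ is the value in (4.1), which does not exceed $e_{\rm N}(H_K,y)$. ∎
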